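# A Direct Proof of Multiobjective Duality for Convex Ratios

Claude

*Autonomous unpublished manuscript*

We give a short proof of the strong duality theorem of Wanka and Boţ for multiobjective fractional programs. Each objective is the square of a convex function divided by a concave function. These functions are finite on $\mathbb{R}^n$ and are nonnegative and positive, respectively, on the feasible set $\{x: Cx\leqq b\}$. As in the original theorem, we assume $b\neq0$ and treat every properly efficient solution, with no differentiability or Slater condition.

One nearest-point argument in $\mathbb{R}^n$ supplies the multipliers, and one formula turns them into an efficient dual solution. No scalar dual problem is needed.

*Key Words:* multiobjective duality, fractional programming, subgradients, proper efficiency

## 1. INTRODUCTION

G. Wanka and R. I. Boţ [8] constructed a dual for the simultaneous minimization of convex ratios $f_i^2/g_i$ under linear constraints $Cx\leqq b$. Their work followed that of Scott and Jefferson [6] on a sum of such ratios. Their main result [8, Theorem 5.2] says that, for $b\ne0$, the objective vector of every properly efficient primal solution is attained at an efficient dual solution.

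The proof in [8] lifts the scalarized problem to $n+2m$ variables, verifies a constraint qualification, and applies a strong duality theorem from [9]. It then evaluates the scalar dual, using the conjugate of $s^2/t$ and the formula for the conjugate of a sum. Finally it extracts six optimality conditions from the vanishing duality gap and builds the vector dual solution in two cases.

The purpose of this note is to prove the same theorem without these steps. We differentiate the ratios along a single direction, given by the shortest vector of a closed convex set in $\mathbb{R}^n$. Optimality forces this vector to vanish, and the dual solution can then be written down. Only two textbook facts are quoted: the description of a directional derivative by subgradients, and the closedness of a finitely generated cone. We invoke no duality theorem, multiplier rule, or sum rule for conjugates or subdifferentials. Even the convexity of the ratios is not used.

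Later related work treats composed convex objectives [2], [3] and more general scalarizations [1], again by conjugate duality. The individual ideas used here are not new. Lemma 3.1 is a condition of Karush–Kuhn–Tucker type, and taking a shortest subgradient to obtain a descent direction is a classical device (cf. [4, Chapter VIII]). The expression $2rf-r^2g$ is known in fractional programming as the quadratic transform of $f^2/g$ (cf. [7]). From [8] we retain the weak duality argument, the values of the dual variables $q^s,q^t$, and the idea of matching the objectives by adjusting the variables $\delta_i$. The contribution of this note is the shorter route to strong duality.

Section 2 states the primal problem and the two facts we quote. Section 3 produces the multipliers. Weak and strong duality are proved in section 4, and section 5 illustrates the construction for quadratic numerators and affine denominators.

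## 2. PROBLEM FORMULATION

Let $C$ be a real $l\times n$ matrix with rows $c_1^T,\dots,c_l^T$, and let $b\in\mathbb{R}^l$. The primal problem is

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ \bigl(F_1(x),\dots,F_m(x)\bigr),\qquad F_i=\frac{f_i^2}{g_i},\qquad \mathcal A=\{x\in\mathbb{R}^n: Cx\leqq b\},$$

where $\leqq$ is the componentwise order. Throughout, $f_i:\mathbb{R}^n\to\mathbb{R}$ is convex, $g_i:\mathbb{R}^n\to\mathbb{R}$ is concave, and $f_i\ge0$, $g_i>0$ on $\mathcal A$, for $i=1,\dots,m$. These assumptions and the next definition are those of [8].

**Definition 2.1.** A point $\bar x\in\mathcal A$ is *properly efficient* for $(P)$ if it minimizes $\sum_i\lambda_iF_i$ over $\mathcal A$ for some $\lambda_1,\dots,\lambda_m>0$.

For a convex function $\varphi:\mathbb{R}^n\to\mathbb{R}$, the conjugate is $\varphi^*(u)=\sup_x\{\langle u,x\rangle-\varphi(x)\}$. The subdifferential $\partial\varphi(x)$ is the set of those $u$ for which this supremum is attained at $x$. Thus, by definition,

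$$-\varphi^*(u)\le\varphi(x)-\langle u,x\rangle,\quad\text{with equality if and only if } u\in\partial\varphi(x).\tag{1}$$

We write $\varphi'(x;d)$ for the right derivative of $t\mapsto\varphi(x+td)$ at $t=0$. The two facts we quote are the following.

**(A)** If $\varphi:\mathbb{R}^n\to\mathbb{R}$ is convex and $x,d\in\mathbb{R}^n$, then $\partial\varphi(x)$ is nonempty, convex and compact, and $\varphi'(x;d)=\max\{\langle u,d\rangle:u\in\partial\varphi(x)\}$ [5, Theorem 23.4].

**(B)** The set of nonnegative linear combinations of finitely many given vectors in $\mathbb{R}^n$ is closed [5, Theorem 19.1].

## 3. THE SCALAR OPTIMIZATION PROBLEM

For fixed weights $\lambda_1,\dots,\lambda_m>0$, consider

$$(P_\lambda)\qquad\inf_{x\in\mathcal A}\ \sum_{i=1}^m\lambda_iF_i(x).$$

**Lemma 3.1.** *Let $\bar x$ solve $(P_\lambda)$, and put $r_i=f_i(\bar x)/g_i(\bar x)$. Then there exist $u_i\in\partial(2r_if_i)(\bar x)$ and $v_i\in\partial(-r_i^2g_i)(\bar x)$, $i=1,\dots,m$, and $\mu\in\mathbb{R}^l_+$ such that*

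$$\sum_{i=1}^m\lambda_i(u_i+v_i)+C^T\mu=0,\qquad\langle\mu,b-C\bar x\rangle=0.\tag{2}$$

*Proof.* Since $r_i\ge0$, the functions $\varphi_i=2r_if_i$ and $\psi_i=-r_i^2g_i$ are convex. Let $J=\{j:\langle c_j,\bar x\rangle=b_j\}$. It suffices to show that $0$ belongs to

$$K=\sum_{i=1}^m\lambda_i\bigl(\partial\varphi_i(\bar x)+\partial\psi_i(\bar x)\bigr)+\Bigl\{\sum_{j\in J}\mu_jc_j:\ \mu_j\ge0\Bigr\},$$

because (2) then holds with $\mu_j=0$ for $j\notin J$.

By (A) and (B), $K$ is the sum of a nonempty compact convex set and a closed convex cone. It is therefore closed and convex, and has a point $-d$ of least norm. For $z\in K$, the function $t\mapsto\|-d+t(z+d)\|^2$ on $[0,1]$ is smallest at $t=0$. Differentiating there gives

$$\langle z,d\rangle\le-\|d\|^2\qquad\text{for all }z\in K.\tag{3}$$

For $j\in J$ we may take $z=-d+c_j$, which yields $\langle c_j,d\rangle\le0$. The other constraints are strict at $\bar x$, so $\bar x+td\in\mathcal A$ for all small $t>0$.

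By (A), $f_i$ and $g_i$ have finite directional derivatives. The ordinary quotient rule for right derivatives gives

$$F_i'(\bar x;d)=2r_if_i'(\bar x;d)-r_i^2g_i'(\bar x;d)=\varphi_i'(\bar x;d)+\psi_i'(\bar x;d).$$

Again by (A), this equals $\langle z_i,d\rangle$ for some $z_i\in\partial\varphi_i(\bar x)+\partial\psi_i(\bar x)$. Since $\sum_i\lambda_iz_i\in K$, the optimality of $\bar x$ and (3) imply

$$0\le\sum_{i=1}^m\lambda_iF_i'(\bar x;d)=\Bigl\langle\sum_{i=1}^m\lambda_iz_i,\,d\Bigr\rangle\le-\|d\|^2.$$

Hence $d=0$, and so $0\in K$. ∎

## 4. THE MULTIOBJECTIVE DUAL PROBLEM

Write $y=(u,v,\lambda,\delta,q^s,q^t)$, with components $u_i,v_i\in\mathbb{R}^n$, $\delta_i\in\mathbb{R}^l$ and $\lambda_i,q_i^s,q_i^t\in\mathbb{R}$ for $i=1,\dots,m$. The dual problem of [8] is

$$(D)\qquad\operatorname*{v-max}_{y\in\mathcal B}\ h(y),\qquad h_i(y)=-(q_i^sf_i)^*(u_i)-(-q_i^tg_i)^*(v_i)-\langle\delta_i,b\rangle,$$

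where $\mathcal B$ is given by the constraints

$$\lambda_i>0,\qquad q_i^s\ge0,\qquad q_i^t\ge0,\qquad(q_i^s)^2\le4q_i^t\qquad(i=1,\dots,m),\tag{4}$$

$$\sum_{i=1}^m\lambda_i\delta_i\geqq0,\qquad\sum_{i=1}^m\lambda_i(u_i+v_i+C^T\delta_i)=0.\tag{5}$$

In [8] each term $(q\varphi)^*(u)$ is written as $q\varphi^*(u/q)$, which is the same for $q>0$. For $q=0$, the convention of [8, Remark 4.1(b)] requires $u=0$ and assigns the value $0$, which is again $(q\varphi)^*(u)$. Accordingly, we also require in $\mathcal B$ that $u_i=0$ if $q_i^s=0$, and that $v_i=0$ if $q_i^t=0$. The functions $h_i$ take values in $[-\infty,\infty)$.

**Definition 4.1.** A point $\bar y\in\mathcal B$ is *efficient* for $(D)$ if every $y\in\mathcal B$ with $h(y)\geqq h(\bar y)$ satisfies $h(y)=h(\bar y)$.

We begin with weak duality [8, Theorem 5.1].

**Theorem 4.1.** *If $x\in\mathcal A$ and $y\in\mathcal B$ satisfy $F_i(x)\le h_i(y)$ for all $i$, then $F_i(x)=h_i(y)$ for all $i$.*

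*Proof.* By (4),

$$F_i(x)-q_i^sf_i(x)+q_i^tg_i(x)\ge g_i(x)\Bigl(\frac{f_i(x)}{g_i(x)}-\frac{q_i^s}{2}\Bigr)^2\ge0.$$

Applying (1) to both conjugates in $h_i$, we therefore get

$$h_i(y)\le F_i(x)-\langle u_i+v_i,x\rangle-\langle\delta_i,b\rangle.\tag{6}$$

Summing with the weights $\lambda_i$ and using (5) gives

$$\sum_{i=1}^m\lambda_i\bigl(h_i(y)-F_i(x)\bigr)\le\Bigl\langle\sum_{i=1}^m\lambda_i\delta_i,\,Cx-b\Bigr\rangle\le0.$$

Every term on the left is nonnegative, so every term is zero. ∎

We now prove the main result, strong duality [8, Theorem 5.2].

**Theorem 4.2.** *Let $b\ne0$, and let $\bar x$ be properly efficient for $(P)$. Then $(D)$ has an efficient solution $\bar y$ with*

$$h_i(\bar y)=\frac{f_i^2(\bar x)}{g_i(\bar x)},\qquad i=1,\dots,m.$$

*Proof.* Choose positive weights for which $\bar x$ solves $(P_\lambda)$, scaled so that $\sum_i\lambda_i=1$. Take $r_i,u_i,v_i,\mu$ from Lemma 3.1, and complete $\bar y=(u,v,\lambda,\delta,q^s,q^t)$ by

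$$q_i^s=2r_i,\qquad q_i^t=r_i^2,\qquad\delta_i=\mu-\frac{\langle u_i+v_i+C^T\mu,\ \bar x\rangle}{\|b\|^2}\,b.\tag{7}$$

The two equations in (2) give, respectively,

$$\sum_{i=1}^m\lambda_i\delta_i=\mu\qquad\text{and}\qquad\langle\delta_i,b\rangle=-\langle u_i+v_i,\bar x\rangle.\tag{8}$$

Condition (4) is immediate, and (5) follows from (2) and the first identity in (8). If $r_i=0$, then $u_i$ and $v_i$ are subgradients of the zero function, so they vanish. Hence $\bar y\in\mathcal B$.

The equality case of (1) and the second identity in (8) now yield

$$h_i(\bar y)=2r_if_i(\bar x)-r_i^2g_i(\bar x)-\langle u_i+v_i,\bar x\rangle-\langle\delta_i,b\rangle=2F_i(\bar x)-F_i(\bar x)=F_i(\bar x).$$

Theorem 4.1, applied with $x=\bar x$, shows that $\bar y$ is efficient. ∎

**Remark 4.1.** The hypothesis $b\ne0$ cannot be omitted. Take $n=l=1$, $m=2$, $C=-1$, $b=0$, $f_1(x)=|x|$, $f_2(x)=|x-2|$ and $g_1=g_2=1$. The point $\bar x=1$ minimizes $F_1+F_2$ on $\mathcal A=[0,\infty)$, and $F_1(\bar x)=1$. However, (6) at $x=0$ gives $h_1(y)\le0$ for all $y\in\mathcal B$.

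## 5. A SPECIAL CASE

We finish with the example of [8, section 6]. Let $f_i(x)=\sqrt{x^TQ_ix}$ with $Q_i$ symmetric and positive definite, and let $g_i(x)=\langle a_i,x\rangle+e_i$ be positive on $\mathcal A$. Suppose that $b\neq0$ and that $\bar x$ solves $(P_\lambda)$ for positive weights with sum $1$.

The subdifferentials in Lemma 3.1 are then singletons. This remains true at $\bar x=0$, where $f_i$ is not differentiable, because $r_i=0$ there. The construction gives

$$q_i^t=\frac{\bar x^TQ_i\bar x}{g_i^2(\bar x)},\qquad q_i^s=2\sqrt{q_i^t},\qquad u_i=\frac{2Q_i\bar x}{g_i(\bar x)},\qquad v_i=-q_i^ta_i.$$

With these values, (2) is a linear system in $\mu$, and Lemma 3.1 guarantees a solution $\mu\geqq0$. Since $\langle u_i+v_i,\bar x\rangle=F_i(\bar x)+q_i^te_i$, formula (7) becomes

$$\delta_i=\mu-\frac{F_i(\bar x)+q_i^te_i+\langle\mu,b\rangle}{\|b\|^2}\,b.$$

The resulting point $\bar y$ is efficient for $(D)$, with objective values $h_i(\bar y)=-q_i^te_i-\langle\delta_i,b\rangle=F_i(\bar x)$.

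## REFERENCES

1. R. I. Boţ, S.-M. Grad, G. Wanka, A general approach for studying duality in multiobjective optimization, *Mathematical Methods of Operations Research*, **65** (2007), pp. 417–444.
2. R. I. Boţ, I. B. Hodrea, G. Wanka, Optimality conditions for weak efficiency to vector optimization problems with composed convex functions, *Central European Journal of Mathematics*, **6** (2008), doi:10.2478/s11533-008-0036-6.
3. R. I. Boţ, E. Vargyas, G. Wanka, Conjugate duality for multiobjective composed optimization problems, *Acta Mathematica Hungarica*, **116** (2007), pp. 177–196.
4. J.-B. Hiriart-Urruty, C. Lemaréchal, "Convex Analysis and Minimization Algorithms I", Springer, Berlin, 1993.
5. R. T. Rockafellar, "Convex Analysis", Princeton University Press, Princeton, 1970.
6. C. H. Scott, T. R. Jefferson, Duality for a sum of convex ratios, *Optimization*, **40** (1997), pp. 303–312.
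7. K. Shen, W. Yu, Fractional programming for communication systems, Part I: Power control and beamforming, *IEEE Transactions on Signal Processing*, **66** (2018), pp. 2616–2630; arXiv:1802.10192.
8. G. Wanka, R. I. Boţ, Multiobjective duality for convex ratios, *Journal of Mathematical Analysis and Applications*, **275** (2002), pp. 354–368.
9. G. Wanka, R. I. Boţ, On the relations between different dual problems in convex mathematical programming, *in* "Operations Research Proceedings 2001", Springer, Heidelberg, 2002, pp. 255–262.
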